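\documentclass[10pt,a4paper,twoside]{article}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{charact}[theorem]{Characterization}
\newcommand{\Ei}{\operatorname{Ei}}

\begin{document}
\title{A short proof of the null limit law of an $L^2$-type exponentiality test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cupari\'c, Milo\v sevi\'c and Obradovi\'c on the asymptotic null distribution of their $L^2$-type exponentiality statistic, which is based on the Puri--Rubin characterization. A change of variable moves the estimated parameter from the kernel into the weight function, where an elementary inequality removes it. The limit then follows from one variance bound and one eigenfunction expansion, using the finite-dimensional central limit theorem and the spectral theorem for compact operators. No limit theorem for U- or V-statistics is needed. The proof covers i.i.d.\ exponential samples, every fixed tuning parameter $a>0$, and any positive consistent estimator of the rate.
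\end{abstract}

{\small \textbf{keywords:} exponential distribution; goodness-of-fit; V-statistics; estimated parameter; Laplace transform

\textbf{MSC(2010):} 62E20, 62G10, 62G20}

\section{Introduction}

The exponential law is the basic model for lifetimes, and many procedures are available for checking it (see the review \cite{HM}). Some of them use the empirical Laplace transform (see e.g.\ \cite{BH}, \cite{Henze93}). Others combine this transform with a characterization by equality in distribution (see \cite{MO}, \cite{CMO}, \cite{CMOdesu}).

Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{CMO} proposed a weighted $L^2$ statistic of the second kind. Their main theorem states that its null limit is a weighted sum of independent $\chi^2_1$ variables. The statistic is a degenerate V-statistic of order four with an estimated parameter, and their proof combines the limit theorem for degenerate kernels \cite{KB} with an expansion in the parameter. They later obtained a general theorem for such statistics \cite{CMOgen}, extending work of de Wet and Randles \cite{dWR}. A version for censored data was treated by weak convergence of processes in \cite{CM}. For related $L^2$ statistics the usual tool is the central limit theorem in Hilbert space (see e.g.\ \cite[Chapter 17]{Henze24}, \cite{BEK}), and Ebner \cite{Ebner} shortened the proofs for a mean residual life test by rewriting its statistic.

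Here we prove the theorem of \cite{CMO} without these tools. Rescaling the data only rescales the argument of a Laplace transform, so the estimator can be transferred to the weight function. After that, it is enough that the estimator is consistent, and the kernel need not be differentiated. The other ingredients are classical: the projection of Hoeffding \cite{Hoeffding} and the truncation of an eigenfunction expansion (see \cite[Section 5.5.2]{Serfling}). We apply them to the statistic of order two under the square, which keeps both computations to a few lines. The random weight that arises is also familiar from the tests in \cite{BH} and \cite{Henze93}.

Section \ref{sec:stat} contains the statistic, the theorem and its complete proof. In Section \ref{sec:comp} we compare the argument with the earlier ones.

\section{Test statistic}\label{sec:stat}

The test rests on a result of Puri and Rubin \cite{PR}.

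\begin{charact}
For i.i.d.\ random variables $X_1,X_2$ with a density, $|X_1-X_2|\overset{d}{=}X_1$ holds exactly when their common law is exponential.
\end{charact}

We need only the easy direction: for standard exponential variables, $|X_1-X_2|$ has density $2\int_0^\infty e^{-y}e^{-(y+z)}dy=e^{-z}$, $z>0$.

Let $X_1,\dots,X_n$ be the sample, let $\hat\lambda>0$ be an estimator of its rate $\lambda$, and fix $a>0$. The statistic of \cite{CMO}, where $\hat\lambda=1/\bar X$, is
\begin{equation}\label{M}
M_{n,a}(\hat\lambda)=\int_0^\infty\Big(\frac1n\sum_{i=1}^n e^{-t\hat\lambda X_i}-\frac1{n^2}\sum_{i,j=1}^n e^{-t\hat\lambda|X_i-X_j|}\Big)^2e^{-at}dt .
\end{equation}
For $x,y,t\ge0$ put
\begin{equation*}
g(x,y,t)=\frac{e^{-tx}+e^{-ty}}2-e^{-t|x-y|},\qquad V_n(t)=\frac1{n^2}\sum_{i,j=1}^n g(X_i,X_j,t).
\end{equation*}
Then $|g|\le1$, and the expression squared in \eqref{M} is $V_n(\hat\lambda t)$. We write $\langle u,v\rangle=\int_0^\infty u(t)v(t)e^{-at}dt$ and $\|u\|^2=\langle u,u\rangle$.

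Since $\hat\lambda X_i=(\hat\lambda/\lambda)(\lambda X_i)$, under the null hypothesis we may take $\lambda=1$. As in \cite{CMO}, projections are computed in this scale, with $F(x)=1-e^{-x}$. Define
\begin{equation*}
\varphi(x,t)=2\int_0^\infty g(x,y,t)\,dF(y).
\end{equation*}
Then $|\varphi|\le2$, and $|X_1-X_2|\overset{d}{=}X_1$ gives $E\varphi(X_1,t)=2Eg(X_1,X_2,t)=0$.

The statistic $M_{n,a}(1)=\|V_n\|^2$ is a V-statistic with the symmetric kernel
\begin{equation*}
h(x_1,x_2,x_3,x_4)=\tfrac13\big(\langle g_{12},g_{34}\rangle+\langle g_{13},g_{24}\rangle+\langle g_{14},g_{23}\rangle\big),\qquad g_{ij}=g(x_i,x_j,\cdot).
\end{equation*}
When $x_3$ and $x_4$ are integrated with respect to $F$, the first inner product vanishes and each of the other two becomes $\frac14\langle\varphi(x_1,\cdot),\varphi(x_2,\cdot)\rangle$. The second projection of $h$ is therefore (cf.\ \cite[formula (7)]{CMOgen})
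\begin{equation}\label{h2}
\tilde h_2(x,y,a)=Eh(x,y,X_3,X_4)=\tfrac16\langle\varphi(x,\cdot),\varphi(y,\cdot)\rangle .
\end{equation}
Let $\mathcal M_a$ be the operator on $L^2(F)$ given by
\begin{equation*}
\mathcal M_aq(x)=\int_0^\infty\tilde h_2(x,y,a)q(y)\,dF(y).
\end{equation*}

The case $\hat\lambda=1/\bar X$ of the next theorem is \cite[Theorem 2.2]{CMO}. That estimator is consistent by the law of large numbers.

\begin{theorem}\label{main}
Let $X_1,X_2,\dots$ be i.i.d.\ exponential with rate $\lambda>0$, let $a>0$, and let $\hat\lambda$ be a positive estimator with $\hat\lambda\overset{P}{\to}\lambda$. Then the eigenvalues $\{\delta_k\}$ of $\mathcal M_a$, counted with multiplicity, are non-negative and summable, and
\begin{equation*}
nM_{n,a}(\hat\lambda)\overset{d}{\to}6\sum_{k=1}^\infty\delta_kW_k^2,
\end{equation*}
where $W_1,W_2,\dots$ are independent standard normal variables.
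\end{theorem}

\begin{proof}
Take $\lambda=1$.

\medskip\noindent\emph{Step 1: a variance bound.}
Let $r(x,y,t)=g(x,y,t)-\frac12\varphi(x,t)-\frac12\varphi(y,t)$. Then $\sqrt nV_n=Z_n+R_n$, where
\begin{equation*}
Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X_i,t),\qquad R_n(t)=\frac1{n^{3/2}}\sum_{i,j=1}^n r(X_i,X_j,t).
\end{equation*}
The function $r$ is symmetric in $x,y$, with $|r|\le3$ and $Er(x,X_1,t)=0$. Hence $E[r(X_i,X_j,t)\,r(X_k,X_l,t)]$ vanishes whenever one of the four indices differs from the other three. At most $3n^2$ quadruples remain. Together with $EZ_n(t)^2\le4$, this gives, for all $n$ and $t$,
\begin{equation}\label{var}
ER_n(t)^2\le\frac{27}n,\qquad E\,nV_n(t)^2\le2(4+27)=62 .
\end{equation}

\medskip\noindent\emph{Step 2: removing the estimator.}
Put $b=1/\hat\lambda$, so that $b\overset{P}{\to}1$. The substitution $t=bs$ in \eqref{M} gives
\begin{equation}\label{subst}
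nM_{n,a}(\hat\lambda)=\int_0^\infty nV_n(s)^2\,be^{-abs}ds .
\end{equation}
On the event $\{b\ge\frac12\}$, whose probability tends to one,
\begin{equation*}
|be^{-abs}-e^{-as}|\le|b-1|e^{-abs}+|e^{-abs}-e^{-as}|\le|b-1|(1+as)e^{-as/2},
\end{equation*}
and so
\begin{equation*}
\big|nM_{n,a}(\hat\lambda)-n\|V_n\|^2\big|\le|b-1|\int_0^\infty nV_n(s)^2(1+as)e^{-as/2}ds .
\end{equation*}
By \eqref{var} the last integral has bounded expectation, so the right-hand side tends to zero in probability. It remains to find the limit law of $n\|V_n\|^2$.

\medskip\noindent\emph{Step 3: the limit.}
By \eqref{h2}, the kernel of $\mathcal M_a$ is bounded and symmetric, and $\mathcal M_a1=0$. Thus $\mathcal M_a$ is compact and self-adjoint, and by the spectral theorem $L^2(F)$ has an orthonormal basis $1,e_1,e_2,\dots$ with $\mathcal M_ae_k=\delta_ke_k$. (The zero eigenvalue of the constant function contributes nothing to the limit.) Expand the centred function $\varphi(\cdot,t)$ in this basis:
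\begin{equation*}
\varphi(\cdot,t)=\sum_{k\ge1}c_k(t)e_k,\qquad c_k(t)=\int_0^\infty\varphi(x,t)e_k(x)\,dF(x).
\end{equation*}
Fubini's theorem and \eqref{h2} give
\begin{equation}\label{orth}
\langle c_k,c_l\rangle=6\int_0^\infty e_k\,\mathcal M_ae_l\,dF=6\delta_k\,I\{k=l\}.
\end{equation}
Hence $\delta_k\ge0$. Also $\sum_kc_k(t)^2=E\varphi(X_1,t)^2\le4$, so $6\sum_k\delta_k\le4/a$. In particular, $Q=6\sum_k\delta_kW_k^2$ is finite almost surely.

Let $\xi_{n,k}=n^{-1/2}\sum_{i=1}^ne_k(X_i)$ and $Z_{n,m}=\sum_{k\le m}\xi_{n,k}c_k$. The variables $e_k(X_1)$ are centred and orthonormal. For fixed $m$, \eqref{orth} and the central limit theorem in $\mathbb R^m$ therefore give
\begin{equation}\label{clt}
\|Z_{n,m}\|^2=6\sum_{k\le m}\delta_k\xi_{n,k}^2\overset{d}{\to}Q_m:=6\sum_{k\le m}\delta_kW_k^2 .
\end{equation}
The difference $Z_n(t)-Z_{n,m}(t)$ is $n^{-1/2}$ times a sum of $n$ centred i.i.d.\ variables, each of variance $\sum_{k>m}c_k(t)^2$. Integrating in $t$, we get $E\|Z_n-Z_{n,m}\|^2=6\sum_{k>m}\delta_k$. With \eqref{var} this yields
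\begin{equation}\label{tail}
E\big\|\sqrt nV_n-Z_{n,m}\big\|\le\Big(\frac{27}{an}\Big)^{1/2}+\Big(6\sum_{k>m}\delta_k\Big)^{1/2}.
\end{equation}
For any bounded $1$-Lipschitz function $f$, \eqref{clt} and \eqref{tail} imply
\begin{equation*}
\limsup_{n\to\infty}\big|Ef(\sqrt n\|V_n\|)-Ef(\sqrt{Q_m})\big|\le\Big(6\sum_{k>m}\delta_k\Big)^{1/2}.
\end{equation*}
As $m\to\infty$, the right-hand side tends to zero and $Q_m\uparrow Q$. Thus $\sqrt n\|V_n\|\overset{d}{\to}\sqrt Q$, and the theorem follows from Step 2 and Slutsky's lemma.
\end{proof}

\section{Comparison of proofs}\label{sec:comp}

\subsection{Earlier arguments}

The proof in \cite{CMO} (we refer to the arXiv version) has two parts. For known $\lambda$, it quotes the limit theorem for degenerate U-statistics \cite[Corollary 4.4.2]{KB} and the Hoeffding representation of V-statistics, both applied to a kernel of order four. Steps 1 and 3 replace these results by a count of indices and Parseval's identity. The factorization \eqref{h2} is what makes this short, since it gives the orthogonality \eqref{orth} and the summability of the eigenvalues at once.

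For the estimated parameter, \cite{CMO} uses the mean value theorem, the law of large numbers for the derivative of the V-statistic, and the $\sqrt n$-consistency of $\hat\lambda$. That argument is written for a fixed $t$, with the derivative taken at a random intermediate point. Passing to the integral requires further control in both $t$ and the parameter. The general theorem of \cite{CMOgen} obtains such control by a covering argument, for asymptotically linear estimators, and again quotes the degenerate limit theorem. In Step 2 the question does not arise, because $V_n$ in \eqref{subst} does not involve $\hat\lambda$.

Unlike the process approach of \cite{CM} and the Hilbert space approach, our proof constructs no Gaussian process and quotes no tightness criterion or infinite-dimensional limit theorem. It does rely on the parameter being a scale parameter and on the sample being complete, so it does not replace the results of \cite{CMOgen} or \cite{CM} in their generality.

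\subsection{The explicit form of the second projection}

The proof needs no closed form for $\tilde h_2$. For completeness, we check that \eqref{h2} agrees with the one displayed in \cite{CMO}. Put $p=e^{-x}$ and $q=e^{-y}$. Direct integration gives, for $t\ne1$,
\begin{equation*}
\varphi(x,t)=e^{-tx}+\frac{2(e^{-tx}-p)}{t-1}+\frac{1-2p}{1+t}.
\end{equation*}
With $d=p+q-4pq$, it follows that
\begin{align*}
\varphi(x,t)\varphi(y,t)={}&e^{-t(x+y)}+\frac{d}{1+t}+\frac{(1-2p)(1-2q)}{(1+t)^2}+\frac{4(e^{-tx}-p)(e^{-ty}-q)}{(t-1)^2}\\
&+\frac{4e^{-t(x+y)}+(1-4q)e^{-tx}+(1-4p)e^{-ty}-d}{t-1}.
\end{align*}
Multiply by $e^{-at}$ and integrate, treating the two terms with squared denominators by parts. For $c>0$, the exponential integral $\Ei$ satisfies
\begin{equation*}
\int_0^\infty\frac{e^{-ct}}{1+t}dt=-e^c\Ei(-c),\qquad \mathrm{p.v.}\!\int_0^\infty\frac{e^{-ct}}{t-1}dt=-e^{-c}\Ei(c).
\end{equation*}
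We obtain
\begin{align*}
6\tilde h_2(x,y,a)={}&\frac1{a+x+y}-3+2p+2q+e^a\big(a(1-2p)(1-2q)-d\big)\Ei(-a)\\
&+e^{-a}\Big[(d+4apq)\Ei(a)+4pq(a+x+y-1)\Ei(a+x+y)\\
&\qquad-\big(p+4pq(a+x-1)\big)\Ei(a+x)-\big(q+4pq(a+y-1)\big)\Ei(a+y)\Big],
\end{align*}
which is the formula of \cite{CMO}.

\section{Conclusion}

The null limit law of $M_{n,a}(\hat\lambda)$ follows from a variance bound, a change of variable and a truncated eigenfunction expansion. The change of variable also explains why estimating the rate has no effect on the limit: it only perturbs the weight, so consistency of the estimator is enough.

The proof of Theorem \ref{main} uses only that $g$ is symmetric, bounded by one, centred under $F$, and satisfies $g(\gamma x,\gamma y,t)=g(x,y,\gamma t)$ for $\gamma>0$. It therefore applies unchanged to the $L^2$ statistic of \cite{CMOdesu}, in which $|x-y|$ is replaced by $2\min(x,y)$.

\end{document}
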